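\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}

\title{\bf A resampling proof of max--sum independence\\
for spatial-sign alpha tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double robust alpha test of Zhao, Feng, Wang and Wang (2024) rests on the
asymptotic independence of a max-type and a sum-type spatial-sign statistic. We
give a short proof of this independence. Resampling a small fraction of the
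observations barely moves the sum. The Gumbel limit, applied to two resampled
copies side by side, shows that the maximum forgets the original sample. No
inclusion--exclusion, joint Gaussian approximation or eigenvalue condition is
needed. The printed statement requires a corrected constant and slightly more
than two moments, and we show that it fails otherwise. As in the original proof,
the expansion of the sum-type statistic is quoted from Liu, Feng and Ma (2023).
\end{abstract}

\section{Introduction}

A linear factor model prices a set of assets correctly when all its intercepts,
the alphas, vanish. The classical test \cite{GRS} needs fewer assets than time
periods. For larger cross-sections, sum-type tests \cite{PY} detect many small
alphas, and max-type tests \cite{FLLM} detect a few large ones. To cope with
heavy tails, Liu, Feng and Ma \cite{LFM} built a sum-type statistic $T_{SS}$ from
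spatial signs. Zhao, Feng, Wang and Wang \cite{ZFWW} added a max-type statistic
$T_{SM}$. Their main result, Theorem~3 there, says that the two statistics are
asymptotically independent under the null, with normal and Gumbel limits.

Their proof follows \cite{LFZW}. A bivariate Lindeberg argument replaces the
spatial signs by Gaussian vectors in both statistics at once. The Gaussian case
is then taken from Feng, Jiang, Li and Liu \cite{FJLL}, who expand the maximum by
inclusion--exclusion and regress the sum on each finite set of extreme
coordinates. Zhao and Wang \cite{ZW} treat time-varying loadings. The most
streamlined treatment we know is that of Shi \cite{Shi}, who turns the
inclusion--exclusion method into a general criterion. It still requires an
independent proxy of the sum for each finite set of exceedances, with errors
that can be summed over those sets.

We deduce independence from the \emph{marginal} limit of the maximum. The
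principle, that noise sensitive functions decorrelate from noise stable ones, is
due to Benjamini, Kalai and Schramm \cite{BKS}; see \cite{Cha} for the
sensitivity of Gaussian maxima. Identifying a conditional law from two
conditionally independent copies goes back to Hoeffding \cite{Hoe}. A coupling
that replaces a small block of observations also appears in \cite{JMB}. What we
add is the observation that the Gumbel theorem in dimension $2N$ already gives
the sensitivity in dimension $N$.

This paper makes three contributions.
\begin{itemize}
\item[1.] The independence argument takes half a page (Section~\ref{s:main}). It
uses neither Condition (C6) of \cite{ZFWW} nor either of the two lemmas stated
there.
\item[2.] We linearize $T_{SM}$ by analysing one step of the algorithm that
computes it. This also proves that the estimating equations have a consistent
solution.
\item[3.] We show that the printed theorem is false, and we repair it. One factor
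in the normalizing constant must be changed, and the radial variable needs more
than a finite second moment.
\end{itemize}
We do not reprove the expansion \eqref{E} of the earlier statistic $T_{SS}$.
Remark~\ref{r:scope} says exactly what depends on it.

Section 2 treats the max-type statistic, Section 3 states the main theorem, and
Section 4 concludes. The proofs are in the Appendix.

\textsc{Notations.} We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for
the Euclidean, maximum and Frobenius norms, $U(x)=x/\|x\|$ for the spatial sign,
and $\av{x_t}=T^{-1}\sum_{t=1}^Tx_t$ for a time average. Limits are taken as
$N,T\to\infty$. The standard normal distribution function is $\Phi$, and
$G(y)=\exp(-\pi^{-1/2}e^{-y/2})$.

\section{The spatial-sign max-type test}

The returns are $Y_t=\alpha+\beta f_t+\eps_t\in\mathbb R^N$ for $t\le T$, and the
null hypothesis is $H_0:\alpha=0$. Let $F$ be the $T\times p$ matrix of factors.
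Let $Z_t$ and $h_t$ be the residuals from regressing $Y_t$ and the constant $1$
on $f_t$, without intercept. Put $\omega_T=\sum_th_t^2$ and
$\hat\eta=1-\omega_T/T$.

For a location $\theta$ and inverse scales $\Lambda=\diag(\lambda_j)$, let
$z_t=\Lambda^{1/2}(Z_t-\theta)$. The estimating equations of \cite{ZFWW} are
$\av{U(z_t)}=0$ and $N\av{U_j(z_t)^2}=1$ for all $j$. One step of the algorithm
used there to solve them is
\begin{equation}\label{step}
\theta^+=\frac{\av{Z_t/\|z_t\|}}{\av{1/\|z_t\|}},\qquad
\frac1{\lambda_j^+}=N\Big\langle\frac{(Z_{tj}-\theta_j)^2}{\|z_t\|^2}\Big\rangle .
\end{equation}
As in \cite{LFZW,ZW}, it starts from the sample means and variances of the $Z_t$.
The estimator $(\hat\theta,\hat\Lambda)$ may be any later iterate or any limit
point. It may also be any solution of the equations in the neighbourhood $\cB$ of
the true value defined in \eqref{box}. With
$\hat\nu_k=\av{(\|\hat\Lambda^{1/2}(Z_t-\hat\theta)\|/\sqrt N)^k}$, set
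\begin{equation}\label{TSM}
T_{SM}=T\hat\zeta\|\hat\Lambda^{1/2}\hat\theta\|_\infty^2-2\log N+\log\log N,
\qquad
\hat\zeta=\frac{\hat\nu_{-1}^2}
{1-2\hat\eta\hat\nu_{-1}\hat\nu_1+\hat\eta\hat\nu_{-1}^2\hat\nu_2}.
\end{equation}
This is the form of $\hat\zeta$ that Zhao and Wang \cite{ZW} use in their model.
The statistic printed in \cite{ZFWW}, which we call $T_{SM}^\circ$, has
$\hat\nu_{-2}$ instead of $\hat\nu_{-1}^2$ in the last term of the denominator.

We list the parts of the conditions of \cite{ZFWW} that we use, under their
original labels.
\begin{itemize}
\item[(C1)] The factors are strictly stationary, bounded, exponentially strongly
mixing and independent of the errors, and $p$ is fixed. The matrix $F^\top F$ is
nonsingular, and $\omega_T/T$ is bounded away from zero for large $T$.
\item[(C2)] The errors $\eps_t=v_t\Gamma W_t$ are i.i.d.\ with mean zero. The
scalar $v_t\ge0$ is independent of $U(W_t)$, and $0<Ev_t^2<\infty$.
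\item[(C3)] The coordinates of $W_t$ are i.i.d., symmetric and uniformly
sub-exponential, with variance one. With $D=\diag(\Gamma\Gamma^\top)$ and
$\rho_t=\|D^{-1/2}\eps_t\|/\sqrt N$, we have $E\rho_t^{-4}=O(1)$.
\item[(C4)] Let $R=D^{-1/2}\Gamma\Gamma^\top D^{-1/2}=(\sigma_{jl})$.
(i) $\max_j\sum_l|\sigma_{jl}|=O(N^{1-\delta})$ for some $\delta>0$.
(ii) $\max_{j\ne l}|\sigma_{jl}|\le\varrho<1$. Moreover, for some
$\delta_N=o(1/\log N)$ and $\kappa_N\to0$, all but $o(N)$ rows of $R$ have fewer
than $N^{\kappa_N}$ entries of modulus at least $\delta_N$.
\end{itemize}
We add one condition, which holds for multivariate $t$ errors with more than two
degrees of freedom.
\begin{itemize}
\item[(M)] $Ev_t^{b_0}=O(1)$ for some $b_0>2$.
\end{itemize}

\begin{theorem}\label{t1}
Under $H_0$, (C1)--(C4), (M) and $\log N=O(\log T)$, we have
$P(T_{SM}\le y)\to G(y)$ for every $y$.
\end{theorem}

Neither of our two changes can be omitted.

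\begin{prop}\label{p1}
(i) Under the conditions of Theorem~\ref{t1}, let
$\Delta=\hat\eta\var(\rho_t^{-1})\log N$. If $\Delta\to0$ in probability, then
$T_{SM}^\circ=T_{SM}+o_p(1)$. If $\Delta\to\infty$ in probability, then
$T_{SM}^\circ\to-\infty$ in probability.

(ii) There is a model satisfying all the conditions of \cite[Theorem 3]{ZFWW} in
which, for the solutions in $\cB$, neither $T_{SM}$ nor $T_{SM}^\circ$ is tight.
\end{prop}

\begin{remark}
The first case of (i) includes centred factors, and also constant $v_t$. Our
theorems then hold for $T_{SM}^\circ$ as printed. The second case includes
multivariate $t$ errors with $Ef_t\ne0$, where the printed theorem therefore
fails.
\end{remark}

\section{Independence and the Cauchy combination test}

The statistic of \cite{LFM} is
$T_{SS}=(Q-\delta_Q)/\{2\widehat{\tr(R^2)}\}^{1/2}$. Here
$Q=N\omega_T^{-1}\sum_{s\ne t}h_sh_t\hat U_s^\top\hat U_t$, the $\hat U_t$ are the
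spatial signs of the standardized $Z_t$, and $\delta_Q$ is a bias correction. Its
theory uses the following condition.
\begin{itemize}
\item[(C5)] $\tr(R^4)=o\{\tr^2(R^2)\}$, $\ N^2/T^2=O\{\tr(R^2)\}$, and
$\tr(R^2)-N=o(N^2/T)$.
\end{itemize}
The proof of Theorem 1 of \cite{LFM}, in the form quoted in
\cite[proof of Theorem 3]{ZFWW}, gives under $H_0$
\begin{equation}\label{E}
T_{SS}=S+o_p(1),\qquad
S=\frac{\sum_{s\ne t}h_sh_t\,g_s^\top g_t}{\omega_T\sqrt{2\tr(R^2)}},\qquad
g_t=\sqrt N\,U(D^{-1/2}\eps_t).
\end{equation}

\begin{theorem}\label{t2}
Under $H_0$, (C1)--(C5) and (M), for all $x$ and $y$,
\[
P(S\le x,\ T_{SM}\le y)\to\Phi(x)G(y).
\]
Hence, by \eqref{E}, $P(T_{SS}\le x,\ T_{SM}\le y)\to\Phi(x)G(y)$.
\end{theorem}

The two $p$-values thus converge jointly to independent uniform variables, which
is the basis of their Cauchy combination.

\begin{remark}\label{r:scope}
The first limit is proved below for the whole model (C2). The passage from $S$ to
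$T_{SS}$ is exactly the step that \cite{ZFWW} import from \cite{LFM}. Liu, Feng
and Ma assume elliptical errors, while \cite{ZFWW} apply \eqref{E} under (C2)
without further proof and without specifying $\delta_Q$. For non-elliptical
errors our second limit, like theirs, is therefore conditional on \eqref{E}.
\end{remark}

\section{Conclusion}

The independence of the two tests follows from the Gumbel limit, used in
dimensions $N$ and $2N$, and one second-moment identity for the sum. The
eigenvalue condition (C6) of \cite{ZFWW} plays no role. We have not considered
their results under alternatives. We prove the Gumbel limit only for
$\log N=O(\log T)$, which covers the whole range allowed by their main theorem.

\appendix
\section{Proofs}

The statistics are unchanged when coordinates are rescaled, so we take $D=I$. By
the ergodic theorem, $\av{f_tf_t^\top}$ converges almost surely to a nonsingular
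matrix. We condition on the factors throughout; the unconditional limits follow
by dominated convergence. The numbers
$\eta_t=1-h_t=f_t^\top\av{f_sf_s^\top}^{-1}\av{f_s}$ are then bounded, and
$\av{\eta_t}=\av{\eta_t^2}=\hat\eta$.

Put $L=\log N$ and $n=\min(N,T)$. The constants $c,C>0$ may change from line to
line. Since $L=O(\log n)$, a factor $n^{-c}$ absorbs every power of $L$. Error
terms for vectors and matrices are uniform over their entries. Write
\[
V_t=\Gamma W_t,\quad \ell_t=\|V_t\|/\sqrt N,\quad m_t=\|g_t\|_\infty,\quad
w_t=1/\rho_t,\quad \mu=Ew_t .
\]
Then $V_t=\ell_tg_t$, $\rho_t=v_t\ell_t$, $\eps_t=\rho_tg_t$ and $\|g_t\|^2=N$.

We use two standard inequalities. The first is Whittle's \cite{Whi}. If $W$ has
independent standardized coordinates with bounded moments of all orders, then
\begin{equation}\label{wh}
E|W^\top HW-\tr H|^k\le C_k\|H\|_F^k .
\end{equation}
The second holds for independent $X_t\in\mathbb R^d$ and $1\le k\le2$. By
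symmetrization and the maximal inequality for Rademacher sums,
\begin{equation}\label{mx}
E\Big\|\sum_t(X_t-EX_t)\Big\|_\infty
\le C\sqrt{\log 2d}\,\Big(\sum_tE\|X_t\|_\infty^k\Big)^{1/k}.
\end{equation}
In particular, $\av{X_t-EX_t}=O_p(n^{-c})$ whenever $d\le N^2$ and
$E\|X_t\|_\infty^k\le L^C$ for some $k>1$.

\begin{lemma}\label{l:mom}
(a) For fixed $k$, $E(m_t^k+\|V_t\|_\infty^k)=O(L^k)$ and
$E|\ell_t-1|^k=O(N^{-k\delta/2})$.

(b) $E(\rho_t^ig_tg_t^\top)=E(\rho_t^i)R+O(n^{-c})$ for $i=0,1,2$.

(c) Uniformly over $\|a\|_\infty\le1$, both $\av{(N^{-1}a^\top g_t)^2}$ and
$\av{\{N^{-1}\sum_ja_j(g_{tj}^2-1)\}^2}$ are $O_p(n^{-c})$.
\end{lemma}

\begin{proof}
The rows of $\Gamma$ are unit vectors, so the $V_{tj}$ are uniformly
sub-exponential. This bounds $\|V_t\|_\infty$. The bound for $\ell_t$ is
\eqref{wh} with $H=\Gamma^\top\Gamma$, because
$\|H\|_F^2=\tr(R^2)=O(N^{2-\delta})$. Hence $P(\ell_t<1/2)$ decays faster than
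any power of $N$. Off this event $m_t\le2\|V_t\|_\infty$, and always
$m_t\le\sqrt N$. This proves (a).

By (a) and H\"older's inequality, exchanging $\rho_t$ with $v_t$, or $g_t$ with
$V_t$, changes the expectations below by $O(n^{-c})$. The vector $g_t$ is a
function of $U(W_t)$, so it is independent of $v_t$. Since $EV_tV_t^\top=R$, (b)
follows.

In (c), apply \eqref{mx} to the matrices of the two quadratic forms in $a$. This
replaces time averages by expectations, uniformly in $a$. With $V_t$ in place of
$g_t$, the first expectation is $N^{-2}a^\top Ra\le\|R\|_F/N$. By \eqref{wh}, the
second is at most $CN^{-2}\|\Gamma^\top\diag(a)\Gamma\|_F^2\le CN^{-2}\tr(R^2)$.
\end{proof}

Fix $b$ with $2<b<\min(b_0,3)$. H\"older's inequality gives $E\rho_t^b=O(1)$ and
$E\|\eps_t\|_\infty^b=O(L^b)$. Also $1/E\rho_t\le\mu\le C$. The linear term of
the location estimator will be the average of
\[
\xi_t=g_t-\mu\eta_t\eps_t=(1-\mu\eta_t\rho_t)g_t .
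\]
These vectors are independent and centred, with $E\|\xi_t\|_\infty^b=O(L^b)$. By
Lemma~\ref{l:mom}(b), $\cov(\xi_t)=\tau_t^2R+O(n^{-c})$, where
$\tau_t^2=E(1-\mu\eta_t\rho_t)^2$. The average variance is
\begin{equation}\label{tau}
\tau^2=\av{\tau_t^2}=1-2\hat\eta\mu E\rho_t+\hat\eta\mu^2E\rho_t^2
=1-\hat\eta+\hat\eta E(1-\mu\rho_t)^2\asymp1 .
\end{equation}
Define $M=T\|\av{\xi_t}\|_\infty^2/\tau^2-2\log N+\log\log N$.

\begin{lemma}\label{l:gum}
Let $d\in\{N,2N\}$, and let $\Sigma$ be a $d\times d$ correlation matrix
satisfying (C4)(ii). Let $X_t\in\mathbb R^d$ be independent and centred, with
$E\|X_t\|_\infty^b\le L^C$ and $\cov(X_t)=\tau_t^2\Sigma+O(n^{-c})$ uniformly in
$t$. Then $T\|\av{X_t}\|_\infty^2/\tau^2-2\log d+\log\log d$ converges in law to
$G$.
\end{lemma}

\begin{proof}
If $X_t\sim N(0,\tau_t^2\Sigma)$, then $\sqrt T\av{X_t}/\tau\sim N(0,\Sigma)$, and
the statement is Theorem~2 of \cite{FJLL}. We reduce to this case by Lindeberg's
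method with a smooth maximum, as in \cite{CCK}.

Let $u^2=2\log d-\log\log d+y$. Take a smooth nonincreasing $\psi$ that equals $1$
on $(-\infty,0]$ and $0$ on $[1,\infty)$, and put
\[
\phi(x)=\psi\Big(L^{-1}\log\sum_j2\cosh(L^2x_j)-Lu\Big).
\]
Then $1\{\|x\|_\infty\le u-2/L\}\le\phi(x)\le1\{\|x\|_\infty\le u+1/L\}$, and
these shifts change $u^2$ by $o(1)$. The absolute values of the second and third
partial derivatives of $\phi$ sum to at most $L^C$. So the second-order Taylor
remainder for an increment $x$ is at most
$L^C\min(\|x\|_\infty^2,\|x\|_\infty^3)\le L^C\|x\|_\infty^b$.

Replace the $X_t$ by their Gaussian versions one at a time. First-order terms
have mean zero, so each replacement changes $E\phi(\sqrt T\av{X_t}/\tau)$ by at
most $L^C(n^{-c}T^{-1}+T^{-b/2})$. The total change tends to zero.
\end{proof}

Multiplying $\Lambda$ by a constant commutes with \eqref{step} and leaves
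$T_{SM}$ unchanged. We therefore rescale to $\sum_j\lambda_j=N$ after each step,
and set
\begin{equation}\label{box}
\cB=\Big\{(\theta,\lambda):\ \|\theta\|_\infty\le L^2T^{-1/2},\
\max_j|\lambda_j-1|\le L^{-5},\ \sum_j\lambda_j=N\Big\}.
\end{equation}

\begin{lemma}\label{l:step}
Uniformly over $\cB$,
\[
\lambda_j^+=1+O_p(n^{-c}),\qquad
\sqrt T\,\|\mu\theta^+-\av{\xi_t}\|_\infty=O_p(L^{-1}).
\]
With probability tending to one, the step maps $\cB$ into itself, and $\cB$
contains a solution of the estimating equations. Condition (M) is needed here
only through $E\rho_t^2=O(1)$ and $E\|\eps_t\|_\infty^2=O(L^2)$.
\end{lemma}

\begin{proof}
We have $Z_t=\eps_t-Bf_t$ with $B=\av{\eps_tf_t^\top}\av{f_tf_t^\top}^{-1}$. By
\eqref{mx}, $B$ and $\av{\xi_t}$ are $O_p(L^{3/2}T^{-1/2})$. Put
\[
e_t=\theta+Bf_t,\quad \tilde g_t=g_t-w_te_t,\quad
q_t=N^{-1}\tilde g_t^\top\Lambda\tilde g_t,\quad
q_t^0=N^{-1}g_t^\top\Lambda g_t .
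\]
Since $Ew_t^4=O(1)$, we have $\max_tw_t=O_p(T^{1/4})$. Hence
$\max_tw_t\|e_t\|_\infty=O_p(n^{-c})$, and
\begin{equation}\label{q}
|q_t^0-1|\le\max_j|\lambda_j-1|,\qquad \max_t|q_t-q_t^0|=O_p(n^{-c}).
\end{equation}
Because $\|z_t\|=\rho_t\sqrt{Nq_t}$, the step \eqref{step} reads
\[
\theta^+=\frac{\av{q_t^{-1/2}(g_t-w_tBf_t)}}{\av{q_t^{-1/2}w_t}},\qquad
1/\lambda_j^+\propto\av{\tilde g_{tj}^2/q_t}.
\]

\emph{Scales.} The normalization gives
$q_t^0-1=N^{-1}\sum_j(\lambda_j-1)(g_{tj}^2-1)$. So Lemma~\ref{l:mom}(c) and
\eqref{q} yield $\av{(q_t-1)^2}=O_p(n^{-c})$. By Cauchy--Schwarz and \eqref{mx},
\[
\av{\tilde g_{tj}^2/q_t}=\av{g_{tj}^2}+O_p(n^{-c})=1+O_p(n^{-c}).
\]
This is the first claim.

\emph{Location.} In the same way, $\av{q_t^{-1/2}w_t}=\mu+O_p(n^{-c})$ and
$\av{q_t^{-1/2}w_tf_t}=\mu\av{f_t}+O_p(n^{-c})$. Since
$B\av{f_t}=\av{\eta_t\eps_t}$, the second claim reduces to
\begin{equation}\label{rem}
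\sqrt T\,\|\av{(q_t^{-1/2}-1)g_t}\|_\infty=O_p(L^{-1}).
\end{equation}
We have $|q_t-q_t^0|\le2w_t|N^{-1}g_t^\top\Lambda e_t|+w_t^2\|e_t\|_\infty^2$.
Here $\Lambda e_t$ is a combination, with bounded coefficients, of $p+1$ vectors
that are $O_p(L^2T^{-1/2})$ and do not depend on $t$. Lemma~\ref{l:mom}(c) and
Cauchy--Schwarz give $\av{m_t|q_t-q_t^0|}=O_p(n^{-c}T^{-1/2})$. We may therefore
replace $q_t$ by $q_t^0$ in \eqref{rem}.

Now $g_t$ is symmetric and $q_t^0$ is even in $g_t$. So we may insert independent
random signs $\varsigma_t$ and condition on the $g_t$. The contraction principle
\cite[Theorem 4.12]{LT} says that applying $1$-Lipschitz maps that fix $0$ to the
coordinates $x_t$ at most doubles the $k$th moment norm $\|\cdot\|_k$ of
$\sup_x|\sum_t\varsigma_tx_t|$. The map taking $g_{tj}(q_t^0-1)$ to
$g_{tj}\{(q_t^0)^{-1/2}-1\}$ is of this kind while $|q_t^0-1|\le1/4$. Combining
this with Khintchine's inequality, for each $j$,
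\begin{align*}
\Big\|\sup_\lambda\Big|\sum_t\varsigma_tg_{tj}\{(q_t^0)^{-1/2}-1\}\Big|\Big\|_k
&\le\frac{2L^{-5}}N\sum_l\Big\|\sum_t\varsigma_tg_{tj}g_{tl}^2\Big\|_k\\
&\le2L^{-5}\sqrt{kT\av{m_t^6}} .
\end{align*}
Take $k=L$, so that the maximum over $j$ costs a factor $N^{1/k}=e$. Since
$\av{m_t^6}=O_p(L^6)$, we obtain \eqref{rem}.

\emph{Fixed point.} By the two claims, with probability tending to one the step
maps the compact convex set $\cB$ continuously into itself. Brouwer's theorem
gives a fixed point. There $\av{U(z_t)}=0$, and $N\av{U_j(z_t)^2}$ does not
depend on $j$. The average of these numbers over $j$ is $1$, so the fixed point
solves the equations.
\end{proof}

\begin{lemma}\label{l:sum}
Under (C5), $ES^2\to1$ and $S$ converges in law to $N(0,1)$.
\end{lemma}

\begin{proof}
The product $V_1^\top V_2=\ell_1\ell_2\,g_1^\top g_2$ is a traceless quadratic
form in $(W_1,W_2)$. Its variance is $\tr(R^2)$, and by \eqref{wh} its fourth
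moment is $O\{\tr^2(R^2)\}$. Splitting on the events $\ell_t\ge1/2$, as in
Lemma~\ref{l:mom}, gives
\[
E(g_1^\top g_2)^4=O\{\tr^2(R^2)\},\qquad
K:=Eg_1g_1^\top\preceq4R+O(N^{-1})I .
\]
H\"older's inequality then gives $E(g_1^\top g_2)^2\sim\tr(R^2)$, so $ES^2\to1$.

Write $S=\sum_{s<t}S_{st}$, a sum of degenerate terms. By de Jong
\cite[Proposition 3.2]{dJ}, such a sum is asymptotically standard normal if
$\sum ES_{st}^2S_{su}^2\to0$ (with $t=u$ allowed) and
$\sum ES_{st}S_{tu}S_{uv}S_{vs}\to0$ (over distinct indices). The first sum is
$O(1/T)$. The second is $O\{\tr(K^4)/\tr^2(R^2)\}$, which tends to zero by (C5).
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

The initial location is $\av{h_t\eps_t}=O_p(L^{3/2}T^{-1/2})$. By \eqref{mx} and
Lemma~\ref{l:mom}(b), the initial variances are
$\av{\eps_{tj}^2}+O_p(n^{-c})=E\rho_t^2+O_p(n^{-c})$. So the algorithm starts in
$\cB$ with probability tending to one. By Lemma~\ref{l:step}, every admissible
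estimator then lies in the compact image of $\cB$ under one step, and satisfies
both estimates of that lemma.

At the estimator, \eqref{q} gives $\max_t|q_t-1|=O_p(n^{-c})$. Therefore
\begin{equation}\label{nu}
\hat\nu_k=\av{\rho_t^kq_t^{k/2}}=E\rho_t^k+O_p(n^{-c}),\qquad k=\pm1,\pm2 .
\end{equation}
By \eqref{tau}, $\hat\zeta=\mu^2/\tau^2+O_p(n^{-c})$, and so
\[
T\hat\zeta\|\hat\Lambda^{1/2}\hat\theta\|_\infty^2
=\big\{\sqrt T\|\av{\xi_t}\|_\infty/\tau+O_p(L^{-1})\big\}^2\{1+O_p(n^{-c})\}.
\]
By Lemma~\ref{l:gum}, $M$ converges in law to $G$. In particular
$\sqrt T\|\av{\xi_t}\|_\infty=O_p(L^{1/2})$, whence $T_{SM}=M+o_p(1)$.
\hfill$\Box$

\subsection{Proof of Proposition \ref{p1}}

(i) By \eqref{nu}, the printed denominator is $\tau^2+\chi+O_p(n^{-c})$, where
$\chi=\hat\eta\var(w_t)E\rho_t^2\asymp\Delta/L$. Both claims follow from
\[
T_{SM}^\circ=T_{SM}-\{2+o_p(1)\}\frac{L\chi}{\tau^2+\chi}+o_p(1).
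\]

(ii) Let $\Gamma=I$ and let the $W_{tj}$ be standardized Laplace variables. Take
one factor, i.i.d.\ uniform on $[1,2]$, so that $\eta_t\ge1/2$. Put
$T_k=2^{2^k}$. Independently of $W_t$, let $v_t=\sqrt{T_k}/k$ with probability
$1/T_k$ for each $k\ge2$, and let $v_t=1$ otherwise. Then $Ev_t^2<\infty$. Along
$N=T=T_k$ the conditions of \cite{ZFWW} hold, and Lemma~\ref{l:step} applies.

With probability at least $1/2$, some $v_t$ equals $\sqrt T/k$. For the first
such $t$, we have $\|\xi_t\|_\infty\ge c\sqrt TL/k$ with probability tending to
one, because $\|W_t\|_\infty$ is of order $L$. The other summands are independent
and symmetric. Hence $\sqrt T\|\av{\xi_s}\|_\infty\ge cL/k$ with probability at
least $1/4-o(1)$. Both normalizing constants are bounded away from zero in
probability, and $L^2/k^2\gg L$. So neither statistic is tight. \hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}\label{s:main}

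By (C4) and (C5), $N^2/T^2=O(N^{2-\delta})$. Hence $\log N=O(\log T)$ and
$T_{SM}=M+o_p(1)$. It remains to find the joint limit of $S$ and $M$, which are
functions of the sample $\eps=(\eps_1,\dots,\eps_T)$.

Fix $\gamma\in(0,1)$. Form $\eps'$ by keeping each $\eps_t$ independently with
probability $\gamma$, and otherwise replacing it by a fresh copy. Form $\eps''$
from $\eps$ in the same way, with new randomness. All three samples have the same
law. Primes indicate the sample from which a quantity is computed.

\emph{The sum hardly moves.} The terms of $S$ are degenerate, and each survives
with probability $\gamma^2$. Thus $ESS'=\gamma^2ES^2$, and
\begin{equation}\label{stable}
E(S-S')^2=2(1-\gamma^2)ES^2 .
\end{equation}

\emph{The maximum forgets $\eps$.} The vectors $(\xi_t',\xi_t'')\in\mathbb R^{2N}$
are independent and centred. Their covariances are $\tau_t^2\Sigma+O(n^{-c})$,
where
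\[
\Sigma=\begin{pmatrix}R&\gamma^2R\\ \gamma^2R&R\end{pmatrix}.
\]
This matrix satisfies (C4)(ii). Indeed, its off-diagonal entries have modulus at
most $\max(\varrho,\gamma^2)<1$, and the number of large entries in a row at most
doubles. Lemma~\ref{l:gum} with $d=2N$ gives
\[
P(M'\le y,\ M''\le y)\to G(y-2\log2)=G(y)^2 .
\]
Let $\Pi=P(M'\le y\mid\eps)$. Since $\eps'$ and $\eps''$ are i.i.d.\ given
$\eps$, the left side equals $E\Pi^2$. Also $E\Pi=P(M\le y)\to G(y)$. Hence
$\Pi\to G(y)$ in mean square.

\emph{Independence.} For a bounded $1$-Lipschitz function $\phi$,
\eqref{stable} gives
\begin{align*}
E[\phi(S)1\{M\le y\}]&=E[\phi(S')1\{M'\le y\}]\\
&=E[\phi(S)\Pi]+O(\sqrt{1-\gamma^2})\\
&=G(y)E\phi(S)+o(1)+O(\sqrt{1-\gamma^2}).
\end{align*}
Let $N,T\to\infty$ and then $\gamma\uparrow1$. With Lemma~\ref{l:sum}, this gives
$P(S\le x,\ M\le y)\to\Phi(x)G(y)$. The limit is continuous, so we may replace
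$M$ by $T_{SM}$ and, under \eqref{E}, $S$ by $T_{SS}$. \hfill$\Box$

\end{document}
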